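# The Limits of Dynamic Regressor Extension and Mixing: Exact Convergence Tests and a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regressor extension and mixing (DREM) estimators depend on a free linear operator. We ask for which bounded regressors *some* choice of this operator makes the constant-gain, noise-free estimator converge. We prove the following. (i) If the memory of the operator has a finite first moment, DREM converges *only if the classical gradient estimator does*. This covers the usual class of delays and uniformly exponentially stable time-varying filters with bounded coefficients. (ii) The moment condition is *sharp*, already for two parameters. (iii) For the usual class there is a *necessary and sufficient* test for the existence of a convergent operator, in continuous and in discrete time. (iv) In discrete time, this class is strictly more powerful than its time-invariant subclass, but random time-invariant filters of infinite order match it almost surely.

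## I. Introduction

The DREM procedure [2] filters a linear regression equation (LRE) with a linear operator $\mathcal H$ and mixes the result into scalar regressions. Their common regressor is a determinant $\Delta$, and the estimates converge if and only if $\Delta\notin\mathcal L_2$. This can happen without persistency of excitation (PE), which is usually listed among the advantages of DREM over the gradient estimator. How to select $\mathcal H$ for a regressor that is not PE was asked in [2, Question Q2].

Ortega *et al.* [1] introduced a general class of linear time-varying (LTV) operators, in continuous time (CT) and discrete time (DT). They showed that it contains Kreisselmeier's regressor extension (KRE), proposed a feedforward gain to enlarge $\Delta$, and gave an operator whose convergence condition is strictly weaker than PE. Once such a class is available, one can ask what it achieves as a whole. Which regressors can be handled by at least one of its members? Is there one among them on which the gradient estimator fails?

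Later work studies particular operators under persistent or interval excitation. KRE preserves both properties [3]. Generic linear time-invariant (LTI) filters do so under additional assumptions [4], [5]. The gradient estimator is also known to converge under generalized PE conditions [6]–[8], so being weaker than PE does not settle the comparison. To our knowledge, neither question has been answered.

For bounded regressors, the contributions are as follows.

**(i)** For every operator whose memory has a finite first moment, the gradient error is bounded at all times by the DREM error for an explicit gain. This includes the whole class of [1]. Every memory profile with infinite first moment admits a counterexample.

**(ii)** If excitation is lost in at most one, possibly moving, direction, KRE with a normalized version of the feedforward gain of [1] converges exactly when the gradient estimator does.

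**(iii)** Question Q2 is answered for the class of [1] by an exact test and a construction. The construction is causal in DT and uses one time unit of preview in CT.

**(iv)** In DT, we compare LTV operators with LTI operators of finite and of infinite order.

Section II fixes the setting. Section III contains (i) and (ii), and Sections IV and V contain (iii) and (iv). Examples are given in Section VI and open questions in Section VII.

**Notation.** The time set $\mathbb T$ is $\mathbb R_{\ge0}$ in CT and $\mathbb Z_{\ge0}$ in DT. In DT, $\int_s^t f$ means $\sum_{k=s+1}^t f(k)$ and $\mathcal L_p$ means $\ell_p$. We set $f^-(t):=f(t)$ in CT and $f^-(t):=f(t-1)$ in DT. Regressors and operator inputs are Borel and vanish for $t\le0$. The Euclidean and induced norms are $|\cdot|$, while $\|f\|_t^2:=\int_0^t|f|^2$ and $\|f\|$ is the $\mathcal L_2$ norm. Eigenvalues of symmetric matrices are ordered as $\lambda_1\le\lambda_2\le\cdots$. For $a>0$, $\eta_a$ is the measure on $\mathbb T$ with density $e^{-a\tau}$ with respect to Lebesgue or counting measure, and $\delta_T$ is the unit mass at $T$. The constant $C$ may change from line to line.

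## II. Background Material

Consider the LRE
$$
y=\phi^\top\theta,\qquad \theta\in\mathbb R^m,\qquad |\phi(t)|\le M .
$$

### A. The two estimators

The parameter error $x$ of the gradient estimator with gain $\gamma>0$ satisfies [1, Prop. 1]
$$
x(t)=x(s)-\int_s^t g\,\phi\phi^\top x^-, \tag{1}
$$
where $g=\gamma$ in CT and $g=1/(\gamma+|\phi|^2)$ in DT. The transition matrices of (1) are invertible. We say that *the gradient estimator converges* if all solutions tend to zero. Define
$$
(c_0,L):=\begin{cases}(\gamma,\ \gamma M^2)&\text{in CT},\\[2pt] \big(\tfrac1{2(\gamma+M^2)},\ \tfrac M{\sqrt\gamma}\big)&\text{in DT}.\end{cases}
$$
Computing the derivative, or the increment, of $|x|^2$ gives
$$
|x(t)|^2+2c_0\int_s^t(\phi^\top x^-)^2\le|x(s)|^2,\qquad t\ge s. \tag{2}
$$

DREM uses a linear single-input, $m$-output operator $\mathcal H$ to form $\Phi:=\mathcal H[\phi^\top]$, $\Delta:=\det\Phi$ and $\mathcal Y:=\operatorname{adj}\{\Phi\}\mathcal H[y]=\Delta\theta$. Scalar gradient estimators with gains $\gamma_i>0$ then have the errors [1, Prop. 2]
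$$
\tilde\theta_i(t)=e^{-\gamma_i\|\Delta\|_t^2}\tilde\theta_i(0)\ \ \text{(CT)},\qquad
\tilde\theta_i(t)=\prod_{k=1}^t\frac{1}{1+\Delta^2(k)/\gamma_i}\,\tilde\theta_i(0)\ \ \text{(DT)}. \tag{3}
$$
Thus *DREM converges* if and only if $\Delta\notin\mathcal L_2$.

### B. Operators and their memory

Let $\mathfrak S$ be the class of [1, Sec. IV-A]. Its elements have the entries
$$
\mathfrak d[z_i]=A_iz_i+b_iw,\quad z_i(0)=0,\qquad
\mathcal H_i[w](t)=c_i^\top z_i(t)+d_iw(t)+\mu_iw(t-T_i),
$$
where $\mathfrak d$ is the derivative or the forward shift. The state dimensions are arbitrary and the delays $T_i\in\mathbb T$ are constant. The coefficients are bounded functions of time, and the transition matrices are bounded by $Ce^{-a(t-s)}$ for some $a>0$. We allow the coefficients to depend on $\phi$ in any way, even noncausally.

KRE corresponds to $A_i=-a$ in CT or $A_i=e^{-a}$ in DT, with $b_i=\phi_i$, $c_i=1$ and $d_i=\mu_i=0$. It gives $\Phi=\Omega_a^-$, where
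$$
\Omega_a(t):=\int\phi(t-\tau)\phi^\top(t-\tau)\,\eta_a(d\tau).
$$

**Definition 1.** A finite, nonzero, positive measure $\nu$ on $\mathbb T$ is a *memory profile* of $\mathcal H$ if
$$
|\mathcal H[w](t)|\le\int|w(t-\tau)|\,\nu(d\tau) \tag{4}
$$
for all $t$ and all bounded $w$. We write $\nu_0:=\nu(\mathbb T)$ and $\nu_1:=\int\tau\,\nu(d\tau)$. The operator has *finite mean memory* if it has a profile with $\nu_1<\infty$.

By variation of constants, every $\mathcal H\in\mathfrak S$ has the form
$$
\mathcal H[w](t)=\int h(t,\tau)w(t-\tau)\,\nu(d\tau),\qquad \nu=\eta_a+\sum_{T\in\mathcal T}\delta_T, \tag{5}
$$
with $h$ bounded and $\mathcal T\subset\mathbb T$ finite. In DT we may take $\mathcal T=\emptyset$. Hence all operators in $\mathfrak S$ have finite mean memory.

## III. Comparison with the Gradient Estimator

The results of this section hold in CT and in DT.

### A. Operators with finite mean memory

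**Proposition 1.** Let $\mathcal H$ have a profile $\nu$ with $\nu_1<\infty$. For every $\gamma>0$, the solutions of (1) satisfy
$$
|x(t)|\le e^{-\kappa\|\Delta\|_t^2}|x(0)|,\qquad
\kappa:=\frac{c_0}{(\nu_0+L\nu_1)^2(\nu_0M)^{2m-2}} . \tag{6}
$$
In particular, if DREM converges, the gradient estimator converges for every $\gamma>0$.

*Proof.* Let $x(0)\neq0$, and define $u:=x^-/|x^-|$ and $\varepsilon:=\phi^\top u$.

In CT, $\frac d{dt}\ln|x|=-\gamma\varepsilon^2$ and $\dot u=-\gamma\varepsilon(I-uu^\top)\phi$.

In DT, (2) gives $|x(t)|^2\le(1-2c_0\varepsilon^2(t))|x(t-1)|^2$. Moreover,
$$
|u(t+1)-u(t)|\le\frac{2|x(t)-x(t-1)|}{|x(t-1)|}=\frac{2|\phi(t)||\varepsilon(t)|}{\gamma+|\phi(t)|^2}\le\frac{|\varepsilon(t)|}{\sqrt\gamma}.
$$

In both cases, therefore,
$$
|x(t)|\le e^{-c_0\|\varepsilon\|_t^2}|x(0)| \tag{7}
$$
and, for $s>\tau$,
$$
|\phi^\top(s-\tau)u(s)|\le|\varepsilon(s-\tau)|+M|u(s)-u(s-\tau)|\le|\varepsilon(s-\tau)|+L\int_0^\tau|\varepsilon(s-r)|\,dr .
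$$
The left side vanishes for $s\le\tau$. A delay does not increase $\|\cdot\|_t$, so Minkowski's inequality yields
$$
\|\phi^\top(\cdot-\tau)\,u\|_t\le(1+L\tau)\|\varepsilon\|_t . \tag{8}
$$

Let $\sigma(s)$ be the smallest singular value of $\Phi(s)$. For fixed $s$, apply (4) to the input $w(\cdot)=\phi^\top(\cdot)u(s)$ to get
$$
\sigma(s)\le|\Phi(s)u(s)|\le\int|\phi^\top(s-\tau)u(s)|\,\nu(d\tau).
$$
By Minkowski's inequality and (8), $\|\sigma\|_t\le(\nu_0+L\nu_1)\|\varepsilon\|_t$. Also $|\Phi|\le\nu_0M$, so $|\Delta|\le(\nu_0M)^{m-1}\sigma$. Substituting in (7) gives (6). ∎

**Remark 1.** By (3) and (6), the norm of the gradient error never exceeds that of the DREM error with the same initial value and gains $\gamma_i=\kappa$ in CT, or $\gamma_i=1/\kappa$ in DT. DREM keeps two advantages: each error is monotone, and the gains can speed up convergence arbitrarily. The finite-time estimators of [1], and schemes that store initial information permanently, such as [10], are outside the scope of Proposition 1.

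**Remark 2.** Comparing past prediction errors with the present parameter error is the classical device of PE proofs [9] and of their generalizations [6]–[8]. For the DT sliding window of [1, Prop. 3], the qualitative conclusion can also be deduced from generalized PE. Applying the device to the *direction* of $x$, one lag at a time, removes the need for a window and identifies the relevant moment.

### B. An operator that matches the gradient estimator

The feedforward gain proposed in [1, Prop. 5], when applied to KRE, is $d=\operatorname{adj}\{\Omega_a^-\}\phi$. Let $\mathcal N_a\in\mathfrak S$ be KRE with the normalized gain
$$
d=\frac{\operatorname{adj}\{\Omega_a^-\}\phi}{|\operatorname{adj}\{\Omega_a^-\}\phi|},
$$
where $d=0$ if the denominator vanishes.

**Proposition 2.** Let $m\ge2$ and $a>0$. Assume that, for some $T_0,\alpha>0$,
$$
\lambda_2\Big\{\int_t^{t+T_0}\phi\phi^\top\Big\}\ge\alpha,\qquad\forall t\in\mathbb T. \tag{9}
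$$
The following are equivalent.

- (a) DREM converges with $\mathcal N_a$.
- (b) DREM converges with some operator of finite mean memory.
- (c) The gradient estimator converges for some $\gamma>0$.
- (d) $\det\Omega_a\notin\mathcal L_1$.

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Proposition 1.

Write $\Omega:=\Omega_a$ and $\ell:=\lambda_1\{\Omega\}$. The matrix $\Omega$ is bounded, and $\lambda_2\{\Omega(t)\}\ge\beta:=\alpha e^{-aT_0}$ for $t\ge T_0$. Hence (d) is equivalent to $\ell\notin\mathcal L_1$.

*(d) implies (a).* For $t\ge T_0+1$, let $v$ be a unit eigenvector of $\Omega^-(t)$ for its smallest eigenvalue. Since $\Phi=\Omega^-+d\phi^\top$ and $\Omega^-$ is symmetric and positive semidefinite,
$$
\Delta=\det\Omega^-+|\operatorname{adj}\{\Omega^-\}\phi|\ge\beta^{m-1}|\phi^\top v| .
$$
In DT, $\ell(t)\le v^\top\Omega(t)v=e^{-a}\ell(t-1)+(\phi^\top v)^2$. In CT, $\ell$ is Lipschitz and $s\mapsto v^\top\Omega(s)v-\ell(s)$ has a minimum at $s=t$. Hence $\dot\ell=-a\ell+(\phi^\top v)^2$ almost everywhere. In both cases $\Delta\in\mathcal L_2$ implies $\ell\in\mathcal L_1$.

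*(c) implies (d).* Assume $\ell\in\mathcal L_1$ and fix $\gamma$. We construct a solution of (1) that does not tend to zero.

For integers $k$ we have $\Omega(t)\ge e^{-a}\Omega(k)$ on $(k,k+1]$, so $\sum_k\ell(k)<\infty$. Also,
$$
e^{-a}\Big[\Omega(k)+\int_k^{k+1}\phi\phi^\top\Big]\le\Omega(k+1)\le e^{-a}\Omega(k)+\int_k^{k+1}\phi\phi^\top. \tag{10}
$$
Choose unit eigenvectors $v_k$ of $\Omega(k)$ for $\ell(k)$ with $v_k^\top v_{k+1}\ge0$. Then $1-(v_k^\top v_{k+1})^2\ge\frac12|v_{k+1}-v_k|^2$. For $k\ge T_0$, the left inequality in (10) gives
$$
\frac\beta2|v_{k+1}-v_k|^2+\int_k^{k+1}(\phi^\top v_{k+1})^2\le e^a\ell(k+1). \tag{11}
$$

Fix an integer $n\ge T_0$ and take the solution with $x(n)=v_n$. The constants below do not depend on $n$. For $k\ge n$ define
$$
E_k:=\Big(\int_k^{k+1}(\phi^\top x^-)^2\Big)^{1/2},\qquad q_k:=|\Omega^{1/2}(k)x(k)|,\qquad p_k:=v_k^\top x(k).
$$
By (2), $|x(k)|\le1$ and $\sum_{k\ge n}E_k^2\le1/(2c_0)$. By (1), $x$ varies by at most $CE_k$ on $[k,k+1]$. The right inequality in (10) then gives
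$$
q_{k+1}\le e^{-a/2}q_k+CE_k .
$$
Since $q_n\le C$, it follows that $\sum_{k\ge n}q_k^2\le C$. Note also that $\beta|x(k)-p_kv_k|^2\le q_k^2$.

Now write
$$
p_{k+1}-p_k=v_{k+1}^\top[x(k+1)-x(k)]+(v_{k+1}-v_k)^\top[x(k)-p_kv_k]-\tfrac12p_k|v_{k+1}-v_k|^2 .
$$
Using (1) and (11),
$$
|p_{k+1}-p_k|\le C\big[\sqrt{\ell(k+1)}\,(E_k+q_k)+\ell(k+1)\big].
$$
With $r_n:=\sum_{k>n}\ell(k)$, the Cauchy–Schwarz inequality gives $|p_k-1|\le C(\sqrt{r_n}+r_n)$. For large $n$ this is less than $1/2$, so $|x(k)|\ge1/2$ for all $k\ge n$. ∎

**Remark 3.** For $m=2$, (9) holds whenever $|\phi|$ is bounded away from zero. For $m=3$ a lower bound on $|\phi|$ does not give the equivalence. Let $\phi$ cycle through the three coordinate vectors, with the $n$th stay lasting $n$ time units. The gradient estimator converges. By (5), for any $\mathcal H\in\mathfrak S$ one column of $\Phi$ is $O(e^{-an})$ during the $n$th stay, so $\Delta\in\mathcal L_2$.

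### C. The first moment is the exact threshold

**Proposition 3.** Let $\nu$ be a finite positive measure on $\mathbb T$ with $\nu_1=\infty$, and let $m=2$. There exist an LTI operator with profile $\nu$ and a bounded regressor for which DREM converges, while the gradient estimator converges for no $\gamma>0$.

*Proof.* Let $\mathcal X$ be the Banach space of bounded signals $\psi(t)=\int_0^t\psi'$ with $\psi'\in\mathcal L_2$, normed by $\sup|\psi|+\|\psi'\|$. Its elements satisfy
$$
\|\psi(\cdot-\tau)-\psi\|\le\tau\|\psi'\|. \tag{12}
$$
As in [2, Prop. 2], we use regressors $\phi=\operatorname{col}(1,\psi)$ for $t>0$. They satisfy (9). Testing $\Omega_a(t)$ with the vector $\operatorname{col}(-\psi(t),1)$ gives
$$
\lambda_1\{\Omega_a(t)\}\le\int[\psi(t-\tau)-\psi(t)]^2\,\eta_a(d\tau),
$$
which is integrable in $t$ by (12). By Proposition 2, the gradient estimator fails for every $\psi\in\mathcal X$ and every $\gamma$.

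Choose $r$ with $\nu([0,r])>0$ and define
$$
\mathcal H[w](t):=\tfrac12\operatorname{col}\Big(\int_{[0,r]}w(t-\tau)\,\nu(d\tau),\ \int w(t-\tau)\,\nu(d\tau)\Big).
$$
This operator has profile $\nu$. Put
$$
G\psi(t):=\int_{[0,t)}[\psi(t-\tau)-\psi(t)]\,\nu(d\tau).
$$
Subtracting $\psi(t)$ times the first column of $\Phi(t)$ from the second, we get for $t>r$
$$
4\Delta(t)=\nu([0,r])\,G\psi(t)-\nu([0,t))\int_{[0,r]}[\psi(t-\tau)-\psi(t)]\,\nu(d\tau).
$$
The last term is in $\mathcal L_2$ by (12). It remains to find $\psi\in\mathcal X$ with $G\psi\notin\mathcal L_2$.

Suppose there is none. The uniform boundedness principle, applied to the truncations of $G$ to finite intervals, gives
$$
\|G\psi\|\le C(\sup|\psi|+\|\psi'\|),\qquad\forall\psi\in\mathcal X. \tag{13}
$$
Take $\psi(t)=\sin(\omega\min\{t,N\})$, with $N$ an integer, $\omega>0$ and $\omega\notin\pi\mathbb Z$. Then $\|\psi'\|\le\omega\sqrt N$ and, for $0<t\le N$,
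$$
|G\psi(t)-\operatorname{Im}(e^{i\omega t}\zeta)|\le2\nu([t,\infty)),\qquad \zeta:=\int(e^{-i\omega\tau}-1)\,\nu(d\tau).
$$
Divide (13) by $\sqrt N$ and let $N\to\infty$ to get $|\zeta|\le\sqrt2\,C\omega$. In particular,
$$
\int\sin(\omega\tau)\,\nu(d\tau)\le\sqrt2\,C\omega
$$
for almost all $\omega>0$. Multiplying by $s^2e^{-s\omega}$, with $s>0$, and integrating in $\omega$ gives
$$
\int\frac{s^2\tau}{s^2+\tau^2}\,\nu(d\tau)\le\sqrt2\,C .
$$
Letting $s\to\infty$ yields $\nu_1<\infty$, a contradiction. ∎

**Remark 4.** For kernels bounded by a multiple of $(1+\tau)^{-p}$, with $p>1$, DREM can therefore converge on a bounded regressor where the gradient estimator fails if and only if $p\le2$.

## IV. Existence and Construction of a Convergent Operator

We now drop assumption (9) and characterize the regressors that the class $\mathfrak S$ can handle.

### A. The discrete-time case

Fix $a>0$ and set $R(0)=0$. At time $k\ge1$, choose an orthogonal matrix $Q(k)$ such that
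$$
Q(k)\begin{bmatrix}e^{-a/2}R(k-1)\\ \phi^\top(k)\end{bmatrix}=\begin{bmatrix}R(k)\\0\end{bmatrix},\qquad R(k)\in\mathbb R^{m\times m}. \tag{14}
$$
This is the classical square-root information update [11]. Write the first $m$ rows of $Q(k)$ as $[F(k)\ \ f(k)]$, with $f(k)\in\mathbb R^m$. Define the causal operator $\mathcal R_a[w]:=z$ by
$$
z(k)=e^{-a/2}F(k)z(k-1)+f(k)w(k),\qquad z(0)=0 .
$$

**Proposition 4.** In DT the following hold.

- $\mathcal R_a\in\mathfrak S$, and it yields $\Delta^2=\det\Omega_a$.
- Every operator with profile $C\eta_a$ yields $\Delta^2\le K\det\Omega_a$, where $K:=[C^2/(1-e^{-a})]^m$. Replacing it by $\mathcal R_a$, and $\gamma_i$ by $\gamma_i/K$, does not increase any $|\tilde\theta_i(k)|$.
- DREM converges with some $\mathcal H\in\mathfrak S$ if and only if
$$
\sum_k\det\Omega_a(k)=\infty\quad\text{for some }a>0. \tag{15}
$$

*Proof.* Since $|F|,|f|\le1$, the realization with state $z(k-1)$ is bounded and uniformly exponentially stable. Its response to $\phi^\top$ is $R$. By (14),
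$$
R^\top(k)R(k)=e^{-a}R^\top(k-1)R(k-1)+\phi(k)\phi^\top(k),
$$
so $R^\top R=\Omega_a$. This proves the first claim.

For an operator with profile $C\eta_a$, (4) and the Cauchy–Schwarz inequality give
$$
|\Phi v|^2\le\frac{C^2}{1-e^{-a}}\,v^\top\Omega_av,\qquad\forall v\in\mathbb R^m.
$$
Taking determinants and using (3) proves the second claim. The third follows from the first two and (5). ∎

**Remark 5.** KRE requires $\det\Omega_a\notin\ell_2$, whereas (15) requires only $\det\Omega_a\notin\ell_1$. No factorization is needed in practice. With $Z(k)=e^{-a}Z(k-1)+\phi(k)y(k)$ and $Z(0)=0$, the operator $\mathcal R_a$ gives $\Delta[\mathcal Y-\Delta\hat\theta]=\operatorname{adj}\{\Omega_a\}[Z-\Omega_a\hat\theta]$. We claim no novelty for this update, only for its optimality.

### B. The continuous-time case

The test $\det\Omega_a\notin\mathcal L_1$ is not the right one in CT. Let $\phi_1$ be the indicator of $\bigcup_{n\ge2}[2n,2n+1/n]$ and let $\phi_2(t)=\phi_1(t-1)$. Then $\det\Omega_a=O(t^{-2})$. Yet the operator $\operatorname{col}(w(t),w(t-1))$ gives $|\Delta|=1$ on a set of infinite measure.

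The correct quantity is
$$
D_\nu(t):=\int\!\cdots\!\int\big|\det[\phi(t-\tau_1)\ \cdots\ \phi(t-\tau_m)]\big|\,\nu(d\tau_1)\cdots\nu(d\tau_m).
$$

**Proposition 5.** In CT, DREM converges with some $\mathcal H\in\mathfrak S$ if and only if $D_\nu\notin\mathcal L_2$ for some $\nu=\eta_a+\sum_{T\in\mathcal T}\delta_T$, with $a>0$ and $\mathcal T$ finite. The operator can then be chosen so that its coefficients at time $t$ depend only on $\phi$ up to time $t+1$.

*Proof.* By (5) and multilinearity of the determinant, $|\Delta|\le CD_\nu$. This proves necessity. Sufficiency is proved in three steps.

*Step 1: compressing one interval.* Let $J_k:=[k,k+1]$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $\{\phi^\top v:v\in\mathbb R^m\}\subset\mathcal L_1(J_k)$. Extend the functionals by the Hahn–Banach theorem, and add zero functionals if there are fewer than $m$. This gives $b^k:J_k\to[-1,1]^m$ such that $B_k:=\int_{J_k}b^k\phi^\top$ satisfies
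$$
\int_{J_k}|\phi^\top v|\le\sqrt m\,|B_kv|,\qquad\forall v\in\mathbb R^m. \tag{16}
$$

*Step 2: storing all intervals in a fixed dimension.* Consider the filter
$$
\dot z=\big[-\tfrac a2I_{2m}+S(t)\big]z+b(t)w,\qquad S=-S^\top,
$$
whose transition matrix has norm $e^{-a(t-s)/2}$. Let $P(t)\in\mathbb R^{2m\times m}$ be its response to $\phi^\top$. We choose $S$ and $b$ inductively so that the lower half of $P(k)$ vanishes for every even $k$.

- On $J_k$, take $S=0$ and $b(t)=\operatorname{col}(0,e^{a(k+1-t)/2}b^k(t))$. The lower half of $P(k+1)$ is then $B_k$.
- On $J_{k+1}$, take $b=0$ and a constant $S$, with $|S|\le\pi$, such that the rotation $e^S$ maps the range of $P(k+1)$ into $\mathbb R^m\times\{0\}$.

The coefficients are bounded. New data always enter an empty block, and rotations preserve norms. Therefore
$$
|P(t)v|\ge e^{-a(t-k-1)/2}|B_kv| \tag{17}
$$
for all even $k\le t-1$. A second filter, started one unit later, does the same for odd $k$.

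*Step 3: selecting $m$ outputs.* Let $W(t)$ stack the responses of both filters and the rows $\phi^\top(t-1-T)$, $T\in\mathcal T$. By (16) and (17), for $t\ge1$,
$$
\int_0^{t-1}e^{-a(t-1-s)}|\phi^\top(s)v|\,ds\le\sqrt m\,e^a\sum_{0\le k\le t-1}e^{-a(t-k-1)/2}\,|W(t)v| .
$$
Including the atoms of $\nu$, we obtain
$$
\int|\phi^\top(t-1-\tau)v|\,\nu(d\tau)\le C|W(t)v|,\qquad\forall v\in\mathbb R^m. \tag{18}
$$

Put $V:=[W^\top(t)W(t)]^{1/2}$. If $V$ is singular, (18) forces $D_\nu(t-1)=0$. Otherwise, applying (18) to the columns of $V^{-1}$ gives $\int|V^{-1}\phi(t-1-\tau)|\,\nu(d\tau)\le mC$, and Hadamard's inequality applies. In both cases,
$$
D_\nu^2(t-1)\le(mC)^{2m}\det\{W^\top(t)W(t)\}.
$$
By the Cauchy–Binet formula, the last determinant is the sum of the squares of the finitely many $m\times m$ minors of $W$. Since $D_\nu\notin\mathcal L_2$, one of these minors is not in $\mathcal L_2$. Each of its rows comes from a filter state or a pure delay, so it is the $\Delta$ of an operator in $\mathfrak S$. ∎

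**Remark 6.** The construction becomes causal when it is run one time unit behind the data. Which of the finitely many minors works may depend on $\phi$.

## V. The Role of Time Variation

The sliding window of [1, Prop. 3] does not need time variation in order to converge. Its determinant is bounded and, by the Cauchy–Binet formula, is a finite sum of squared determinants generated by pure delays. If it is not in $\ell_2$, one of these is not in $\ell_2$ either. The next result shows that $\mathfrak S$ is nevertheless more powerful than its LTI subclass.

**Proposition 6.** Consider the DT case.

- For $m=2$ there is a bounded regressor for which DREM converges with $\mathcal R_a$ for every $a>0$, but with no stable LTI operator of finite order.
- For any $m$, fix $a>0$ and a bounded regressor with $\det\Omega_a\notin\ell_1$. Let the $\xi_{ij}$ be independent and uniform on $[-1,1]$. Then DREM converges almost surely with the LTI operator
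$$
\mathcal H_i[w](k)=\sum_{j\ge0}e^{-aj/2}\xi_{ij}\,w(k-j).
$$

*Proof. First claim.* For $n\ge2$ let
$$
K_n:=\{z\in\mathbb C:\ |z|\le2,\ |\operatorname{Re}z-1/n|\ge1/(2n)\}.
$$
The compact set $K_n\cup\{1/n\}$ has connected complement. By Runge's theorem, the function equal to $0$ near $K_n$ and to $2$ near $1/n$ is a uniform limit of polynomials on this set. Hence there is $P_n(z)=\sum_jp_{n,j}z^j$ with
$$
|P_n|\le2^{-n}\ \text{on }K_n,\qquad P_n(1/n)\ge1 .
$$
Here we have made the coefficients real by averaging $P_n(z)$ with $\overline{P_n(\bar z)}$.

If $|z_0|<1$, the disc of radius $1/(2n)$ about $z_0$ lies in $K_n$ for all large $n$. Cauchy's estimates then give $|P_n^{(j)}(z_0)|\le j!(2n)^j2^{-n}$. By the Jordan form,
$$
\sum_n|P_n(A)|^2<\infty\quad\text{for every Schur stable matrix }A. \tag{19}
$$

Choose integers $N_n\ge\max_jp_{n,j}^2$. A *burst of type $n$* ending at $k_0$ consists of the values
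$$
\phi_1(k_0-1-j)=p_{n,j}/\sqrt{N_n},\qquad\phi_2(k_0)=1,
$$
with all other entries zero. Form $\phi$ from $N_2$ bursts of type 2, then $N_3$ bursts of type 3, and so on. Insert $l$ zero samples before the $l$th burst of this sequence. Then $|\phi|\le1$.

Fix $a>0$. If $n^2\ge2e^a$, the Cauchy–Schwarz inequality gives
$$
1\le P_n(1/n)^2\le2\sum_je^{-aj}p_{n,j}^2 .
$$
Thus $\det\Omega_a(k_0)\ge e^{-a}/(2N_n)$ at the end of each burst of type $n$. There are $N_n$ such bursts, so $\det\Omega_a\notin\ell_1$ and DREM converges with $\mathcal R_a$.

Now take a stable LTI operator with realization $(A,b,H,d)$, and consider its response to a single burst of type $n$. The second column of $\Phi$ vanishes before $k_0$ and is bounded afterwards. For $k\ge k_0$ the first column is
$$
N_n^{-1/2}HA^{k-k_0}P_n(A)b .
$$
A single burst therefore gives $\sum_k\Delta^2(k)\le C|P_n(A)|^2/N_n$. By (19), the sum of these bounds over all bursts is finite.

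It remains to account for the interaction between bursts. At $s$ steps after the start of the $l$th burst, and before the next one starts, the earlier bursts change $\Phi$ by $O(\rho^{l+s})$ for some $\rho<1$. All responses are uniformly bounded, so they change $\Delta$ by the same order. These corrections are square summable over $l$ and $s$. Hence $\Delta\in\ell_2$.

*Second claim.* The rows of $\Phi(k)$ are independent, each with second moment matrix $\Omega_a(k)/3$. Expanding the determinant gives
$$
\mathbb E\,\Delta^2(k)=3^{-m}m!\,\det\Omega_a(k).
$$
Thus $\|\Delta\|_N^2$ is a polynomial of degree at most $2m$ in finitely many $\xi_{ij}$, and its mean tends to infinity with $N$.

The Carbery–Wright inequality [12, Thm. 8] states that a nonzero polynomial $p$ of degree at most $n$ in a random vector with log-concave density satisfies
$$
\mathbb P(|p|\le s)\le Cn\,(s/\mathbb E|p|)^{1/n},
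$$
with an absolute constant $C$. For every $s>0$ it follows that
$$
\mathbb P(\|\Delta\|^2\le s)\le\mathbb P(\|\Delta\|_N^2\le s)\to0\quad\text{as }N\to\infty.
$$
Hence $\|\Delta\|=\infty$ almost surely. ∎

## VI. Examples

A simulation cannot distinguish convergence from a very small residual error, so the examples are treated analytically.

### A. A fading regressor

In DT, let $\phi(k)=k^{-r}\psi(k)$, where $r>0$ and $\psi$ is bounded and PE. For large $k$, all eigenvalues of $\Omega_a(k)$ are of exact order $k^{-2r}$. This gives three different thresholds when $m\ge2$.

| Estimator | Converges if and only if |
|---|---|
| DREM with KRE | $r\le1/(4m)$ |
| DREM with the best operator in $\mathfrak S$ | $r\le1/(2m)$ |
| Gradient | $r\le1/2$ |

The first line follows from $\Delta=\det\Omega_a^-$, and the second from Proposition 4. For the third, (8) gives
$$
\int_0^t\lambda_1\{\Omega_a\}\le\|\varepsilon\|_t^2\int(1+L\tau)^2\,\eta_a(d\tau),
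$$
so (7) yields convergence for $r\le1/2$. For $r>1/2$, the determinant $\prod_k\gamma/(\gamma+|\phi(k)|^2)$ of the transition matrix stays bounded away from zero.

### B. A slowly rotating regressor

In CT, let $\phi=\operatorname{col}(\cos\vartheta,\sin\vartheta)$ with $\vartheta(t)=(1+t)^{1-r}$ and $0<r<1$. For $0\le\tau\le t$ we have $|\vartheta(t)-\vartheta(t-\tau)|\le\tau(1+t)^{-r}$. By dominated convergence,
$$
\det\Omega_a(t)=\tfrac12\int_0^t\!\!\int_0^te^{-a(\tau+\tau')}\sin^2[\vartheta(t-\tau)-\vartheta(t-\tau')]\,d\tau\,d\tau'
$$
is of exact order $t^{-2r}$. With $\phi^\perp$ a unit vector orthogonal to $\phi$, the same bound gives $|\operatorname{adj}\{\Omega_a\}\phi|=|\Omega_a\phi^\perp|=O(t^{-r})$.

The feedforward gain of [1] changes $\Delta$ from $\det\Omega_a$ to $\det\Omega_a+|\operatorname{adj}\{\Omega_a\}\phi|^2$. With or without it, KRE converges if and only if $r\le1/4$. By Proposition 2, the normalized gain extends this range to $r\le1/2$, and no operator of finite mean memory extends it further.

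### C. A constant plant input

In the constant-input experiment of [1, Sec. VI-A], both DREM schemes are reported as consistent while the gradient estimator is not. Proposition 1 excludes this, and it can also be checked directly. The regressor tends exponentially to a constant $\phi_\infty\in\mathbb R^2$. For a unit vector $v$ orthogonal to $\phi_\infty$, (5) shows that $\Phi v$ decays exponentially, so $\Delta\in\mathcal L_2$ for every $\mathcal H\in\mathfrak S$. The DREM errors are multiplied in the limit by the positive factors $e^{-\gamma_i\|\Delta\|^2}$, which may be too small to see in a plot.

## VII. Future Work

Three questions remain open. The first is whether the preview in Proposition 5 can be removed without leaving $\mathfrak S$. The second is the CT counterpart of Proposition 6. The third concerns operators with infinite mean memory. By Propositions 1 and 3, they are the only operators with a memory profile that can outdo the gradient estimator in convergence, and their cost in tracking time-varying parameters has yet to be quantified.
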